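\documentclass{article}

\usepackage{amsmath,amssymb,latexsym,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\ep{\hfill $\Box$}
\def\Y{{\cal Y}}
\def\CR{{\cal C}}
\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}
\def\ind{{\bf 1}}

\title{Efficiency of CSMA in Wireless Networks\\ with Legacy Access Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
CSMA is known to achieve the capacity region of a multi-channel wireless network if every access point runs one backoff timer per flow. We determine how much capacity can be lost when some \textit{legacy} access points keep a single timer. We use the collision-free Markov model of Bonald and Feuillet, under time-scale separation, and let the attempt rate of the legacy access points grow while all other attempt rates stay fixed. In this regime, two legacy access points never cause any loss, whatever the topology, the number of channels and the uplink traffic. With $N\ge 2$ of them, the fraction of the capacity region achieved in the worst case is exactly $1/(N-1)$. With any number of them at pairwise distance at least $d\ge 2$ in the interference graph, it is exactly $(d-1)/(d+1)$ for odd $d$, and the non-negative root of $\gamma^2=(d/2-1)(1-\gamma)$ for even $d$. The worst case is taken over all conflict graphs, physical rates and mean flow sizes.
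\\

\noindent
{\bf Keywords:} CSMA, partial deployment, flow-level dynamics, stability, precolouring extension.
\end{abstract}

\section{Introduction}

Under standard CSMA (Carrier Sense Multiple Access), an access point contends for the radio channels at the same rate whether it has one flow to serve or a thousand. Bonald and Feuillet \cite{BF10,BF12} showed that this wastes capacity, even with vanishing backoff times. They also showed that nothing is wasted if all access points are made \textit{flow-aware}, that is, run one backoff timer per flow. Neighbouring access points seldom have the same owner, however, and will not all be upgraded together. In this paper, we ask how many of them can be left unchanged, where, and at what cost.

We refer to the unchanged access points as \textit{legacy} access points. We grant them the usual static remedy for the bias of CSMA against downlink traffic, namely a high attempt rate. Some such assumption is needed, since even an isolated legacy access point loses its backoff times. The \textit{efficiency} of the network is the fraction of the capacity region on which the flow-level model of \cite{BF12} is stable once this rate is large enough, the other attempt rates being fixed. This model neglects collisions and assumes Poisson arrivals, exponential flow sizes and time-scale separation.

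It turns out that two legacy access points cost nothing. In particular, standard CSMA has efficiency 1 in every network with two access points, so that the counterexample of \cite{BF10,BF12}, which has three, is the smallest possible in this regime. With $N\ge 2$ legacy access points, the worst-case efficiency is $1/(N-1)$. Their number matters little if they are spread out: we find the exact worst-case efficiency when they are at least $d$ hops apart in the interference graph, however many they are. It is $0$ for $d=2$, $1/2$ for $d=3$, $(\sqrt5-1)/2$ for $d=4$, and about $1-2/d$ for large $d$.

These results have a common cause. A legacy access point with few flows transmits when its traffic happens to arrive, with no regard for what the others do. We show that CSMA schedules the rest of the network optimally around such transmissions. Capacity can be lost only if several legacy access points are out of step, at the expense of yet another one.

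Section \ref{sec:related} reviews earlier work and section \ref{sec:model} sets out the model. Section \ref{sec:criterion} gives a general stability criterion, which is applied to the number of legacy access points in section \ref{sec:number} and to their distance in section \ref{sec:distance}. Section \ref{sec:conc} lists some open issues. The proofs are in the appendix.

\section{Related work}
\label{sec:related}

The benchmark for wireless scheduling is the maximum weight policy of Tassiulas and Ephremides \cite{TE92}. Jiang and Walrand \cite{JW10} and Rajagopalan, Shah and Shin \cite{RSS09} showed that CSMA can match its throughput when every transmitter adapts its parameters to its traffic or to its queue. The flow-level counterpart is due to Bonald and Feuillet, for one channel \cite{BF10} and then for several \cite{BF12}. We borrow their model and, for the flow-aware classes, their Lyapunov function. They treat the two extreme cases, proving optimality when no access point is legacy and suboptimality on two downlink examples where all are.

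With fixed attempt rates, the stability region is hard to obtain even for small graphs \cite{BF10,VBLP10}. The closest general guarantees are those for maximal scheduling \cite{CKLS08,WSP07}, which achieves a fraction of the capacity region equal to the inverse of the interference degree. In a single-channel network of $N$ access points, this degree can be as large as $N$. Such bounds give $1/2$ for two access points, and do not improve when some transmitters are upgraded. Partial deployment has been studied for backpressure routing, by Jones, Paschos, Shrader and Modiano \cite{JPSM14} and by Liang and Modiano \cite{LM19}. These works design algorithms for the upgraded nodes, whereas both algorithms are given here.

Our criterion leads to a problem of precolouring extension. Albertson \cite{A98} proved that one extra colour suffices to extend a colouring of distant vertices. The fractional version was studied by Kr\'al', Krnc, Kupec, Lu\v{z}ar and Volec \cite{KKKLV12}, see also \cite{HKKSV14}, and their thresholds also solve linear or quadratic equations according to the parity of the distance. They consider equal demands and precolour single vertices. We need arbitrary demands and precolour whole cliques, which gives other constants. The conflict graphs of section \ref{sec:worst} are assembled from special cases of their universal graphs, based on the extension product of Albertson and West \cite{AW06}. The main difficulty for us is that the precolouring cannot be chosen: it must be produced by the queueing dynamics. We also use the technique of cutting at a random radius, which is standard for multiway cuts, see \cite{GVY04} for that problem, and the optimality of the earliest-deadline-first rule \cite{H74}.

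\section{Model}
\label{sec:model}

\subsection{Schedules and capacity region}

There are $K$ classes of links and $J$ channels. Each channel has a conflict graph on the classes that can use it, and each class can use some channel. A channel carries at most one link of each class, and no two links of conflicting classes. Each access point has its own set of downlink classes and transmits on at most one link at a time. The remaining classes carry uplink or ad-hoc traffic.

We call \textit{schedule} the vector $y$ of the numbers of active links of each class, in some assignment of channels that meets these constraints. The set $\Y$ of schedules is finite, and decreasing a component of a schedule gives a schedule. In state $x$, where $x_k$ is the number of class-$k$ flows, the available schedules form the set $\Y(x)=\{y\in\Y:y\le x\}$. The \textit{capacity region} $\CR$ is the convex hull of $\Y$. We write $|\cdot|$ for the $\ell^1$ norm, $e_k$ for the unit vectors, and $y_T$ for the vector equal to $y$ on a set of classes $T$ and to 0 elsewhere.

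\subsection{Packet-level dynamics}

There are $N\ge1$ legacy access points, with sets of downlink classes $D_1,\ldots,D_N$. Let $D$ be the union of these sets and $|x|_i=\sum_{k\in D_i}x_k$. A legacy access point attempts to transmit at rate $\nu$, each time for one of its flows chosen uniformly at random. The classes outside $D$ are called flow-aware. They comprise the uplink classes, the ad-hoc classes and the downlink classes of upgraded access points. Each idle flow of such a class $k$ attempts to transmit at some fixed rate $\nu_k>0$.

A class-$k$ attempt probes channel $j$ with probability $\beta_{kj}$, which is positive for each channel the class can use, and succeeds if no constraint is violated. Packets have unit mean size and are sent at the physical rate $\varphi_k$. By local balance, the stationary distribution $\pi(x,\cdot)$ of the schedule in state $x$ is proportional to:\footnote{This is the solution of the balance equations written in the proof of \cite[Proposition 3]{BF12}. The factors $x_k/|x|_i$ do not appear in the formula displayed in the preprint version of that proposition.}
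\begin{equation}\label{eq:w}
w(x,y)=b(y)\prod_{k\notin D}\frac{x_k!}{(x_k-y_k)!}\left(\frac{\nu_k}{\varphi_k}\right)^{y_k}
\prod_{i=1}^N\ \prod_{k\in D_i:\,y_k=1}\frac{\nu\, x_k}{\varphi_k|x|_i},\quad y\in\Y(x).
\end{equation}
Here $b(y)>0$ is the sum, over the channel assignments that give $y$, of the products of the corresponding $\beta_{kj}$. We denote the mean schedule by $\bar y(x)=\sum_y y\,\pi(x,y)$.

\subsection{Flow-level dynamics}

Class-$k$ flows arrive as a Poisson process of rate $\lambda_k>0$ and have exponential sizes of mean $\sigma_k$. Their mean transmission time is $s_k=\sigma_k/\varphi_k$ and their \textit{load} is $\rho_k=\lambda_ks_k$. Under time-scale separation, the state $X(t)$ is a Markov process that jumps from $x$ to $x+e_k$ at rate $\lambda_k$ and to $x-e_k$ at rate $\bar y_k(x)/s_k$. The network is \textit{stable} if this process is ergodic. In steady state we then have $\E\bar y(X)=\rho$, so that $\rho\in\CR$.

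The \textit{efficiency} of the network is the supremum of those $\gamma\in[0,1]$ with the following property: for any mean flow sizes and any positive load vector $\rho\in\gamma\CR$, the network is stable for all sufficiently large $\nu$. How large $\nu$ must be may depend on the traffic.

\section{A stability criterion}
\label{sec:criterion}

We say that a set $T\subset D$, possibly empty, is \textit{proper} if it is disjoint from at least one of $D_1,\ldots,D_N$. We say that $\rho$ is \textit{extendable} from $T$ if, for every random schedule $Z$ with $\E Z=\rho_T$, there is a random schedule $Y$ such that:
\begin{equation}\label{eq:ext}
Y_T\text{ has the law of }Z,\qquad \E Y_k>\rho_k\quad\text{for all }k\notin T.
\end{equation}
In words, however the classes of $T$ time their transmissions, enough room is left for the others.

\begin{theorem}\label{th:criterion}
If $\rho$ is extendable from every proper set, the network is stable for all sufficiently large $\nu$.
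\end{theorem}

The proof uses the weights $\theta_k(x)=\max(\omega_k(x),0)$, where:
$$
\omega_k(x)=\log(1+x_k)\quad\text{for }k\notin D,\qquad
\omega_k(x)=\log\left(\nu\,\frac{1+x_k}{1+|x|_i}\right)\quad\text{for }k\in D_i.
$$
The weight of a legacy class is at most $A=\log\nu$, and may be close to $A$ even when the class is empty. From now on, $C$ denotes constants that may depend on the network and on the traffic, but not on $\nu$, on the state or on time. In view of \eqref{eq:w},
\begin{equation}\label{eq:logw}
|\log w(x,y)-\omega(x)\cdot y|\le C,\quad y\in\Y(x).
\end{equation}

\begin{lemma}\label{lem:drift}
For each $\nu\ge K$, there is a function $F\ge0$ of polynomial growth whose drift satisfies:
\begin{equation}\label{eq:drift}
\Delta F(x)\le\theta(x)\cdot\rho-\max_{y\in\Y(x)}\theta(x)\cdot y+C.
\end{equation}
Moreover, for any initial state $x$ and any $\tau>0$,
\begin{equation}\label{eq:slow}
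\E_x\sup_{t\le\tau}|\theta(X(t))-\theta(x)|\le C\log(2+\tau).
\end{equation}
\end{lemma}

Because of the empty legacy classes, the bound \eqref{eq:drift} need not be negative in large states. We therefore average it over a long time window, during which the weights hardly move by \eqref{eq:slow}. The legacy classes that stay close to empty are served at exactly their loads, and play the role of $Z$. They can be taken to form a proper set because, in a large state, either some legacy access point is congested or all legacy weights are negligible.

\section{Number of legacy access points}
\label{sec:number}

An access point serves at most one downlink class at a time, so the law of its activity is determined by its loads. If $N\le2$, the law of $Z$ in \eqref{eq:ext} is thus the one that any optimal scheduler would use, and no capacity is lost. This is the first case of the following result.

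\begin{theorem}\label{th:number}
Any network with one or two legacy access points has efficiency 1. For every $N\ge2$, the infimum of the efficiency over all networks with $N$ legacy access points is $1/(N-1)$.
\end{theorem}

The number of channels and the number of flow-aware classes play no role. The proof also shows that the efficiency is at least $1/m$ if no more than $m$ legacy access points can transmit simultaneously.

The infimum is approached with a single channel and downlink traffic only. Give each of $N-1$ access points $q$ classes, called \textit{colours}, and let two of them transmit together only if they use the same colour. A scheduler would run through the colours in step. Under CSMA, with $q$ large, the few flows in progress almost never have the same colour, so these access points transmit one after the other. The last access point conflicts with all of them and is left with too little time.

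\section{Distance between legacy access points}
\label{sec:distance}

\subsection{Worst-case efficiency}

In the \textit{interference graph}, two classes are adjacent if they conflict on some channel or are downlink classes of the same access point. The network is \textit{$d$-separated} if $D_1,\ldots,D_N$ are at pairwise distance at least $d$ in this graph. Let $R=\lfloor(d-1)/2\rfloor$ and let $\eta_d$ be the solution in $[0,1)$ of:
\begin{equation}\label{eq:eta}
\gamma^{d-2R}=R(1-\gamma).
\end{equation}

\begin{theorem}\label{th:distance}
For every $d\ge2$, the infimum of the efficiency over all $d$-separated networks, with any number of legacy access points, is $\eta_d$.
\end{theorem}

We have $\eta_d=(d-1)/(d+1)$ for odd $d$. The first values are:
$$
\begin{array}{c|cccccc}
d&2&3&4&5&6&7\\ \hline
\eta_d&0&1/2&(\sqrt5-1)/2&2/3&\sqrt3-1&3/4
\end{array}
$$
The lower bound follows from Theorem \ref{th:criterion}. Each legacy access point dictates the schedule in a ball of random radius around it, and the boundary of this ball is kept silent.

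\subsection{Worst-case networks}
\label{sec:worst}

For $n\ge2$, we define a graph $\Gamma_n$, whose vertices are called \textit{cells}. It has $n$ legs, each a path made of one \textit{terminal} followed by $R$ other cells. For odd $d$, the last cells of the legs are pairwise adjacent. For even $d$, they are all adjacent to one more cell, the \textit{hub}. In both cases, the terminals are at distance $d$ from each other. The other cells are called \textit{inner} cells.

We say that $\gamma\in[0,1]$ is \textit{admissible} for $\Gamma_n$ if there is a random set of cells $S$ such that:
\begin{itemize}
\item[(i)] the terminals belong to $S$ independently, each with probability $\gamma$;
\item[(ii)] each inner cell belongs to $S$ with probability at least $\gamma$;
\item[(iii)] no connected component of $S$ contains two terminals.
\end{itemize}
Let $\gamma_n$ be the supremum of the admissible values.

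\begin{lemma}\label{lem:gamma}
We have $\gamma_n>\eta_d$ for all $n$, and $\gamma_n\to\eta_d$ as $n\to\infty$.
\end{lemma}

It follows that $\gamma_{n+1}<\gamma_n$ for infinitely many $n$. We can thus fix $n$ and $\gamma$, with $\gamma$ as close to $\eta_d$ as we wish, such that:
\begin{equation}\label{eq:window}
\gamma_{n+1}<\gamma<\gamma_n.
\end{equation}

The network depends on three integers $q,\ell,L$. Take $\ell$ copies of $\Gamma_{n+1}$ and merge their last terminals into a single cell $v$. Each cell is an access point with $q$ mutually conflicting downlink classes, one per colour. There is one channel, on which classes of adjacent cells conflict if their colours differ. There are no other conflicts. The terminals, including $v$, are legacy and the inner cells are flow-aware, so the network is $d$-separated. All rates $\varphi_k$ and $\nu_k$ are equal to 1. The mean flow size is $L^{2j}$ at terminal $j=1,\ldots,n$ of each copy, and 1 elsewhere. Every class has load $\gamma/q$. Since all cells can transmit together in any one colour, we have $\rho\in\gamma\CR$.

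By \eqref{eq:window}, each copy can accommodate $n$ independent terminals but not $n+1$. To carry the traffic of $v$, CSMA would have to coordinate the other terminals, which means making their flows wait. But the weight of $v$ is bounded by $A$ and is shared between $\ell$ copies. The next result shows that it is too small for this purpose.

\begin{lemma}\label{lem:free}
Fix $q$ and $\epsilon>0$. For all sufficiently large $\ell$, there is some $L$ such that the following holds for all sufficiently large $\nu$. If the network is stable then, for each terminal other than $v$, the steady-state probability that it has flows but does not transmit is at most $\epsilon$.
\end{lemma}

We deduce in the appendix that, for suitable $q,\ell,L$, the network is unstable for all large $\nu$.

\section{Conclusion}
\label{sec:conc}

Under time-scale separation, and provided the legacy access points have a high attempt rate, flow-aware CSMA need not be deployed everywhere. Any two access points can be left unchanged at no cost in capacity. Any number of them can be left unchanged, if they are $d$ hops apart, at a cost of about $2/d$ in the worst case.

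Several questions remain. Our worst-case networks have many classes per access point, unequal physical rates or flow sizes, and conflict graphs that obey no geometric constraint. Better constants may hold with one class per access point, or for networks in the plane. The proof of Theorem \ref{th:criterion} proceeds by compactness and does not say how large the attempt rate must be. An explicit bound would be needed to weigh the gain against collisions, which the model neglects.

\appendix

\section*{Appendix}

\paragraph{Proof of Lemma \ref{lem:drift}}
Let $W_k=s_k(1+x_k)$ and:
$$
F(x)=\sum_{k\notin D}W_k\log(1+x_k)+\sum_{i=1}^N\sum_{k\in D_i}W_k\log\frac{\nu W_k}{\sum_{l\in D_i}W_l}.
$$
The entropy of a distribution on $D_i$ is at most $\log K\le\log\nu$, so that $F\ge0$. The partial derivative of $F$ in $x_k$ is $s_k(1+\log(1+x_k))$ for $k\notin D$ and $s_k\log(\nu W_k/\sum_{l\in D_i}W_l)$ for $k\in D_i$. In both cases it is within $C$ of $s_k\omega_k(x)$. For all non-negative real vectors $x,x'$, we also have:
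\begin{equation}\label{eq:lip}
|\omega_k(x')-\omega_k(x)|\le2\log(1+|x'-x|).
\end{equation}
Hence $F(x\pm e_k)-F(x)$ is within $C$ of $\pm s_k\omega_k(x)$, and:
$$
\Delta F(x)\le\omega(x)\cdot\rho-\omega(x)\cdot\bar y(x)+C.
$$
The first term is at most $\theta(x)\cdot\rho$. Since the entropy of $\pi(x,\cdot)$ is at most the logarithm of the number of schedules,
$$
\sum_{y\in\Y(x)}\pi(x,y)\log w(x,y)\ge\log\sum_{y\in\Y(x)}w(x,y)-C\ge\max_{y\in\Y(x)}\log w(x,y)-C.
$$
With \eqref{eq:logw}, this gives $\omega(x)\cdot\bar y(x)\ge\max_{y\in\Y(x)}\omega(x)\cdot y-C$. The maximum is unchanged if $\omega$ is replaced by $\theta$, because classes of negative weight can be silenced. This proves \eqref{eq:drift}.

The jump rate of $X(t)$ is bounded independently of $\nu$, so the mean number of jumps in $[0,\tau]$ is at most $C\tau$. Then \eqref{eq:slow} follows from \eqref{eq:lip} and Jensen's inequality.
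\ep

\paragraph{Proof of Theorem \ref{th:criterion}}
For each proper set $T$, the possible laws of $Z$ form a polytope. Applying \eqref{eq:ext} at its vertices and taking mixtures, we find some $\epsilon>0$, independent of $T$ and $Z$, such that $Y$ can be chosen with $\E Y_k\ge\rho_k+\epsilon$ for all $k\notin T$.

Let $\tau=A=\log\nu$. We claim that, for large $\nu$,
\begin{equation}\label{eq:foster}
\E_xF(X(\tau))-F(x)\le-1\quad\text{whenever }\max_kx_k>\exp(A^2).
\end{equation}
The left-hand side is finite for all $x$, so the theorem follows from Foster's criterion applied to the process sampled at multiples of $\tau$.

Suppose that \eqref{eq:foster} fails along some sequence of pairs $(\nu,x)$ with $\nu\to\infty$. We pass to subsequences without further mention. Let $\Theta=\max(A,\max_k\theta_k(x))$. We may assume that:
$$
\theta(x)/\Theta\to a\in[0,1]^K,\qquad x/\tau\to\bar x\in[0,\infty]^K,
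$$
and that the largest component of $x$ has a fixed index $l$. We first check that:
\begin{equation}\label{eq:proper}
\{k:a_k>0,\ \bar x_k<\infty\}\text{ is a proper set, and some class has }a_k=1,\ \bar x_k=\infty.
\end{equation}
If $k\notin D$ and $a_k>0$, then $x_k$ grows at least like a power of $\nu$, so $\bar x_k=\infty$. If $l\notin D$, then $\Theta=\theta_l(x)\ge A^2$, so $a_l=1$ and $a$ vanishes on $D$, which gives \eqref{eq:proper}. If $l\in D_i$, each $k\in D_i$ with $\theta_k(x)>0$ satisfies $1+x_k\ge\exp(A^2-A)$, so the set in \eqref{eq:proper} is disjoint from $D_i$. In this case, either $\Theta$ is the weight of a flow-aware class, which then has $a_k=1$, or $\Theta=A$, and $a_l=1$ because $\theta_l(x)\ge A-\log K$. Thus \eqref{eq:proper} holds again.

For $t\in[0,1]$, define:
$$
\xi(t)=\frac{X(\tau t)-x}{\tau},\qquad
\Pi_y(t)=\int_0^t\pi(X(\tau u),y)\,du,\qquad
H(t)=\int_0^t\max_{y\in\Y(X(\tau u))}a\cdot y\ du.
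$$
By Dynkin's formula and Lemma \ref{lem:drift}, and since $\log(2+\tau)/\Theta\to0$,
$$
-\frac1{\tau\Theta}\le\frac{\E_xF(X(\tau))-F(x)}{\tau\Theta}\le a\cdot\rho-\E_xH(1)+o(1).
$$
Hence $\limsup\E_xH(1)\le a\cdot\rho$.

We now take a fluid limit, as in \cite{D95}. The functions $\Pi_y$ and $H$ are uniformly Lipschitz, and $s_k\xi_k(t)-\rho_kt+\sum_yy_k\Pi_y(t)$ is a martingale with variance $O(1/\tau)$. By tightness and the Skorohod representation theorem, we may assume that $(\xi,\Pi,H)$ converges uniformly, almost surely, to Lipschitz functions $(\bar\xi,\bar\Pi,\bar H)$ such that:
\begin{equation}\label{eq:fluid}
s_k\bar\xi_k(t)=\rho_kt-\sum_yy_k\bar\Pi_y(t).
\end{equation}
Fix a sample path and a time $t\in(0,1)$ at which these functions are differentiable. Let:
$$
T=\{k:a_k>0,\ \bar x_k+\bar\xi_k(t)=0\}.
$$
By \eqref{eq:proper}, this set is proper and some class outside it has $a_k=1$. For $k\in T$, the non-negative function $\bar x_k+\bar\xi_k$ vanishes at $t$, and so does its derivative. Let $Z$ be the restriction to $T$ of a schedule drawn from the probability distribution $\bar\Pi'(t)$. By \eqref{eq:fluid}, $\E Z=\rho_T$. Setting $g(z)=\max\{a\cdot y:y\in\Y,\ y_T=z\}$, we obtain from \eqref{eq:ext}:
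$$
\sum_y\bar\Pi_y'(t)g(y_T)=\E g(Z)\ge a\cdot\E Y\ge a\cdot\rho+\epsilon.
$$
For $u$ in some neighbourhood of $t$ and $\nu$ large, every class $k\notin T$ with $a_k>0$ has at least $J$ flows at time $\tau u$. If $y\in\Y(X(\tau u))$, a schedule that achieves $g(y_T)$ is then also in $\Y(X(\tau u))$, once the classes with $a_k=0$ are silenced. Therefore:
$$
\max_{y\in\Y(X(\tau u))}a\cdot y\ge\sum_y\pi(X(\tau u),y)g(y_T).
$$
Integrating in $u$, taking the limit and differentiating at $t$, we get $\bar H'(t)\ge a\cdot\rho+\epsilon$. This holds for almost all $t$, so $\lim\E_xH(1)\ge a\cdot\rho+\epsilon$ by bounded convergence, a contradiction.
\ep

\paragraph{Proof of Theorem \ref{th:number}}
\textit{Lower bound.} Let $m\ge1$ be an integer such that $|y_T|\le m$ for all schedules $y$ and all proper sets $T$. We can always take $m=\max(1,N-1)$. Let $\rho\in\gamma\CR$ with $\gamma<1/m$. By Theorem \ref{th:criterion}, it is enough to show that $\rho$ is extendable from any proper set $T$.

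Decreasing the components of a vector of $\CR$ keeps it in $\CR$. So there is a random schedule $Y^*$, of law $\mu$, with $\E Y^*_k=m\rho_k$ for $k\in T$ and $\E Y_k^*>m\rho_k$ for $k\notin T$. Given $Z$ with $\E Z=\rho_T$, let:
$$
p_0=\Prob(Z=0),\qquad p_k=\Prob(Z=e_k)\le\rho_k,\qquad p=\sum_{k\in T}p_k.
$$
We have:
\begin{equation}\label{eq:p0}
1-p\le mp_0.
\end{equation}
For $m=1$, this is an equality. For $m\ge2$, it follows from $p+2(1-p-p_0)\le\E|Z|=\E|Y^*_T|/m\le1$.

We now draw a schedule $Y'\ge Z$ on an event of probability $1/m$. When $Z=e_k$, we draw $Y'$ with probability $1/m$, from the law $\mu$ conditioned on $y_k=1$. In total, this gives to each schedule $y$ the mass $\mu(y)f(y)/m$, where:
$$
f(y)=\frac1m\sum_{k\in T}\frac{p_k}{\rho_k}\,y_k\le1,\qquad\sum_y\mu(y)f(y)=p.
$$
The measure $\mu(1-f)/m$ has total mass $(1-p)/m$. By \eqref{eq:p0}, we can draw $Y'$ according to this measure on part of the event $\{Z=0\}$. Altogether, $Y'$ is drawn and equal to $y$ with probability $\mu(y)/m$.

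Let $Y$ be equal to $Z$ on $T$. Outside $T$, let it be equal to $Y'$ if $Y'$ is drawn, and to 0 otherwise. Then $Y\le Y'$ or $Y=Z$, so $Y$ is a schedule, and $\E Y_k=\E Y^*_k/m>\rho_k$ for $k\notin T$.

\medskip\noindent
\textit{Upper bound.} There is nothing to prove for $N=2$. Let $n=N-1\ge2$ and $0<\epsilon<1/4$. There is one channel. Each of the access points $1,\ldots,n$ has $q$ mutually conflicting classes, one per colour, with $\varphi_k=\sigma_k=1$ and load $(1-\epsilon)/(nq)$. Classes of two such access points conflict if and only if their colours differ. Access point $N$ has one class, in conflict with all others, with physical rate $4/\epsilon$ and load $2\epsilon$. Then $\rho\in(1/n+2\epsilon)\CR$.

Suppose the network is stable for some $\nu\ge4/\epsilon$. When the first $n$ access points have at least one flow, the schedules in which one of them transmits have total weight at least $\nu$ in \eqref{eq:w}. The other schedules have total weight at most $1+\nu\epsilon/4\le\nu\epsilon/2$. The work of these access points is thus served at rate at least $1-\epsilon/2$. Consequently, all their flows in progress have arrived during the current busy period of a single-server queue of speed $1-\epsilon/2$ fed with the same flows.

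This is a stable $M/M/1$ queue whose law depends neither on $q$ nor on $\nu$, and the colours of its flows are independent and uniform. For $q$ large enough, independently of $\nu$, the probability that two flows in progress have the same colour is therefore less than $\epsilon/n$. Outside this event, at most one link is active. The mean number of active links is then less than $1+\epsilon$, whereas it must be equal to $|\rho|=1+\epsilon$. So the network is unstable for all $\nu\ge4/\epsilon$, and its efficiency is at most $1/n+2\epsilon$.
\ep

\paragraph{Proof of Lemma \ref{lem:gamma}}
Assume first that $R\ge1$. Put each terminal, and the hub if any, in $S$ independently with probability $\gamma$, and add all other cells. If the hub exists and is absent, (iii) holds. Otherwise, spare one leg chosen uniformly at random and, from each other leg whose terminal is present, remove one inner cell chosen uniformly at random. Then (iii) holds, and each inner cell of a leg is absent with probability $\gamma^{d-2R}(1-1/n)/R$. By \eqref{eq:eta}, this is less than $1-\gamma$ for $\gamma=\eta_d$, and thus for some larger $\gamma$. If $R=0$, that is $d=2$, put the hub in $S$ when no terminal is present. Any $\gamma$ such that $(1-\gamma)^n\ge\gamma$ is then admissible. In all cases, $\gamma_n>\eta_d$.

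Conversely, let $\gamma$ be admissible and let $Q$ be the number of terminals in $S$. Let $B$ be the indicator that the hub is in $S$ for even $d$, and $B=1$ for odd $d$. By (iii), at least $(Q-1)B$ inner cells of the legs are absent. Hence:
$$
nR(1-\gamma)\ge\E[(Q-1)B]\ge n\gamma\,\E B-\E|Q-n\gamma|-1\ge n\gamma^{d-2R}-2\sqrt n.
$$
The function $\gamma^{d-2R}-R(1-\gamma)$ is increasing on $[0,1]$ and vanishes at $\eta_d$, so $\limsup\gamma_n\le\eta_d$.
\ep

\paragraph{Proof of Lemma \ref{lem:free}}
Assume that the network is stable. We give each flow its size on arrival and let the flows of class $k$ share the rate $\bar y_k(X(t))$ equally. This system regenerates when it empties, so it has a stationary version on the whole time axis, which we consider from now on. We shall compare CSMA with a schedule that ignores $v$.

\medskip\noindent
\textit{Step 1: free queues.} To each terminal other than $v$, we associate a \textit{free queue}. This is a work-conserving server of unit speed fed with the same flows, of the same sizes. Its workload is that of an $M/M/1$ queue of load $\gamma$, and these workloads are independent across terminals. As an access point serves at rate at most 1, the free queue is empty whenever the terminal is.

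We let the free queue give preemptive priority to the flow that leaves first \textit{in the real network}. This rule depends on the future, which is harmless here. We claim that no flow leaves the free queue later than it leaves the real network. Consider a flow with real departure time $t$, and all flows of this terminal with real departure time at most $t$. The free queue serves these flows at unit rate whenever one of them is present. So their remaining work is never larger there than in the real network, where it is null at time $t$. This proves the claim.

In a given copy, let $c_j(t)\in\{0,\ldots,q\}$ be the colour served at time $t$ by the free queue of terminal $j$, with $c_j(t)=0$ if this queue is empty. By the claim,
\begin{equation}\label{eq:edf}
\text{if }c_j(t)\ne0,\text{ then terminal }j\text{ has a flow of colour }c_j(t)\text{ in the real network at time }t.
\end{equation}

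\noindent
\textit{Step 2: averaging.} Let $p(0)=1-\gamma$, $p(c)=\gamma/q$ for $c=1,\ldots,q$, and $\tau=L^{2n+1}$. We show that, for all $z\in\{0,\ldots,q\}^n$,
\begin{equation}\label{eq:avg}
\E\left|\frac1\tau\int_0^\tau\prod_{j=1}^n\ind\{c_j(t)=z_j\}\,dt-\prod_{j=1}^np(z_j)\right|=O(L^{-1/2}),
\end{equation}
with a constant that depends only on $n,q,\gamma$. The difference of the two products is:
$$
\sum_{j=1}^n\ \Big(\prod_{i<j}p(z_i)\Big)\Big(\ind\{c_j(t)=z_j\}-p(z_j)\Big)\prod_{i>j}\ind\{c_i(t)=z_i\}.
$$
For the term of index $j$, cut $[0,\tau]$ into blocks of length $L^{2j+1}$. The process $c_i$ jumps only at the arrivals and departures of its free queue, which have total intensity at most $2L^{-2i}$. So the last product is constant on a given block, except with probability at most $2n/L$.

The time that free queue $j$ devotes to a given colour during the block differs from the work of that colour arriving in the block by at most the sum of the workloads at both ends, whatever the order of service. These workloads have mean $O(L^{2j})$. The arriving work has mean $L^{2j+1}\gamma/q$ and standard deviation $O(L^{2j+1/2})$. The average of $\ind\{c_j(t)=z_j\}-p(z_j)$ over the block thus has mean absolute value $O(L^{-1/2})$ for $z_j\ne0$, and also for $z_j=0$ by summing over the colours. This proves \eqref{eq:avg}.

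\medskip\noindent
\textit{Step 3: the comparison schedule.} By \eqref{eq:window}, some $\gamma'>\gamma$ is admissible for $\Gamma_n$. Keeping each terminal of the corresponding set independently with probability $\gamma/\gamma'$, we get a random set $S$ that satisfies (i) and (iii) for $\gamma$ and contains each inner cell with probability at least $\gamma'$.

At time $t$ and in each copy, draw $S$ conditionally on its terminals being those $j$ with $c_j(t)\ne0$. Add the inner cells of the last leg, but not $v$. This does not connect any two terminals. Let all cells of each connected component transmit in one colour, which is $c_j(t)$ if the component contains terminal $j$, and is uniformly random if it contains no terminal. We obtain a random schedule of the whole network. Let $\hat y(t)$ be its mean, given the colours $c_j(t)$ of all copies.

By \eqref{eq:edf}, this schedule belongs to $\Y(X(t))$ once the empty flow-aware classes are silenced. These have null weight, so \eqref{eq:drift} gives:
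\begin{equation}\label{eq:fine}
\Delta F(X(t))\le\theta(X(t))\cdot(\rho-\hat y(t))+C.
\end{equation}
Let $r$ be the mean that $\hat y(t)$ would have if the colours $c_j(t)$ were independent with law $p$. Then $r_k=0$ at $v$ and $r_k=\rho_k$ at the other terminals. By symmetry of the colours, $r_k\ge\rho_k+\kappa$ for $k\notin D$, with $\kappa=(\gamma'-\gamma)/q$. Hence:
\begin{equation}\label{eq:r}
\theta(x)\cdot(\rho-r)\le A-\kappa\sum_{k\notin D}\theta_k(x).
\end{equation}
Each component of $\hat y(t)$ is a function of the colours of a single copy. By \eqref{eq:avg}, the quantity
$$
\delta=\E\left|\frac1\tau\int_0^\tau\hat y(t)\,dt-r\right|
$$
tends to 0 as $L\to\infty$ for fixed $q$ and $\ell$, uniformly in $\nu$.

We also need a cruder bound. Let all cells transmit in one uniformly random colour, and silence the empty classes, each of which has weight at most $A$. Then \eqref{eq:drift} gives:
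\begin{equation}\label{eq:crude}
\Delta F(x)\le-\frac{1-\gamma}{q}|\theta(x)|+KA+C.
\end{equation}

\noindent
\textit{Step 4: the flow-aware weights are small.} As $F\ge0$, Dynkin's formula gives $\int_0^t\E_x\Delta F(X(u))\,du\ge-F(x)$ for all $t$. By \eqref{eq:crude}, $\Delta F$ is bounded above. Dividing by $t$ and using Fatou's lemma, we get $\E\Delta F(X(0))\ge0$ in steady state.

Let $M=q(K+\ell)/(1-\gamma)$ and let $G$ be the event $\{|\theta(X(0))|\le MA\}$. We average $\Delta F(X(t))$ over $[0,\tau]$, using \eqref{eq:fine} on $G$ and \eqref{eq:crude} on its complement, and replace $\theta(X(t))$ by $\theta(X(0))$ at the cost given by \eqref{eq:slow}. With \eqref{eq:r}, we obtain:
$$
\kappa\,\E\Big[\ind_G\sum_{k\notin D}\theta_k(X(0))\Big]+\ell A\,\Prob(G^c)\le A+MA\delta+C\log(2+\tau).
$$
Since $M$ does not depend on $L$, we can choose $L$ such that $M\delta\le1/2$. The right-hand side is then at most $2A$ for large $\nu$.

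Let $U$ be the total weight at time 0 of the flow-aware classes of a given copy. The stationary distribution is unique, and thus invariant under permutations of the copies. So $\E[\ind_GU]\le2A/(\kappa\ell)$, and:
\begin{equation}\label{eq:U}
\Prob(U>A/2)\le\Prob(G^c)+\frac2A\,\E[\ind_GU]\le\frac{2+4/\kappa}{\ell}.
\end{equation}

Finally, consider a state $x$ in which $U\le A/2$ and some terminal of this copy, other than $v$, has flows. Its most populated class $k$ has $\omega_k(x)\ge A-\log q$. Given $y\in\Y(x)$ in which this terminal is silent, silence the adjacent cells and activate class $k$. These cells are inner cells of the copy, so $\omega(x)\cdot y$ increases by at least $A/2-\log q$. By \eqref{eq:logw}, $\pi(x,y)\le C\nu^{-1/2}$. In view of \eqref{eq:U}, the probability that the terminal has flows but does not transmit is at most $(2+4/\kappa)/\ell+C\nu^{-1/2}$. As $\kappa$ does not depend on $\ell$, the lemma follows.
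\ep

\paragraph{Proof of Theorem \ref{th:distance}}
\textit{Lower bound.} We may assume that $d\ge3$, so that $R\ge1$. Write $\eta=\eta_d$, let $\rho\in\gamma\CR$ with $\gamma<\eta$, and let $T$ be a proper set. There is a random schedule $Y^*$ such that $\eta\,\E Y^*_k=\rho_k$ for $k\in T$ and $\eta\,\E Y^*_k>\rho_k$ for $k\notin T$. Let $B$ be an independent Bernoulli variable of mean $\eta$. Let $T_i=T\cap D_i$, where we keep only those indices $i$ for which this set is not empty.

Consider a random schedule $Z$ with $\E Z=\rho_T$. Both $Z_{T_i}$ and $BY^*_{T_i}$ are either null or unit vectors, and they have the same mean. So they have the same law. Enlarging the probability space, we find for each $i$ a pair $(B_i,Y^i)$ with the law of $(B,Y^*)$ such that $Z_{T_i}=B_iY^i_{T_i}$. Let $Y^0$ be a copy of $Y^*$, independent of all these variables.

We choose radii as follows, with fresh randomness. Let $r_i=0$ if $B_i=0$, and let $r_i$ be uniform on $\{1,\ldots,R\}$ otherwise. If $d$ is even, then with probability $1-\eta$ we override this choice and set $r_i=R+1$ for all $i$ at once. Define:
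$$
Y_k=\begin{cases}
Z_k&\text{if }k\in T,\\
Y^i_k&\text{if }0<\mathrm{dist}(k,T_i)<r_i,\\
Y^0_k&\text{if }\mathrm{dist}(k,T_i)>r_i\text{ for all }i,\\
0&\text{otherwise.}
\end{cases}
$$
Since $r_i+r_j\le d$, the balls $\{k:\mathrm{dist}(k,T_i)<r_i\}$ are disjoint and non-adjacent, and none is adjacent to the region where $Y^0$ is used. On each of these regions, $Y$ is dominated by a single schedule, and it is null elsewhere. As the constraints only couple adjacent classes, $Y$ is a schedule, and $Y_T=Z$.

A class at distance $1,\ldots,R$ from $T$ is within distance $R$ of a single set $T_i$. It falls in the last case with probability $\eta^{d-2R}/R$, which is $1-\eta$ by \eqref{eq:eta}. A class at distance $R+1$ from $T$ does so with probability $1-\eta$ for even $d$, and 0 for odd $d$. More distant classes never do. Now $r_i$ is independent of $Y^i$, and all radii are independent of $Y^0$. Hence $\E Y_k\ge\eta\,\E Y^*_k>\rho_k$ for all $k\notin T$. By Theorem \ref{th:criterion}, the efficiency is at least $\eta_d$.

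\medskip\noindent
\textit{Upper bound.} Fix $n$ and $\gamma$ as in \eqref{eq:window}. It is enough to find $q,\ell,L$ such that the network of section \ref{sec:worst} is unstable for all large $\nu$, since its efficiency is then at most $\gamma$. Suppose there are none. By Lemma \ref{lem:free}, we can choose for each $q$ some $\ell\ge q$, $L$ and $\nu$ such that the network is stable and each terminal other than $v$ has flows but does not transmit with probability at most $1/q$. Let $S_q$ be the set of transmitting cells in steady state, the schedule being drawn from $\pi(X(0),\cdot)$. By stability, each cell belongs to $S_q$ with probability $\gamma$.

Consider a terminal other than $v$. It has flows with probability at most $\gamma+1/q$. This event contains both the event that it transmits and the event that its free queue is busy, each of probability $\gamma$. The last two events thus coincide except with probability $2/q$. Since the workloads of the free queues are independent, the terminals other than $v$ are asymptotically independent in $S_q$ as $q\to\infty$.

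Next, let $\sigma$ be the mean flow size at this terminal and $I=[-q^{1/3}\sigma,0]$. With probability tending to 1, the free queue is empty for a total time at least $\sigma$ during $I$. The time in $I$ during which the free queue is empty but the terminal is not has mean at most $q^{-2/3}\sigma$. So, with probability tending to 1, the terminal is empty at some time of $I$, and all its flows at time 0 have arrived during $I$. The mean number of such arrivals is at most $q^{1/3}$. For two given terminals, these arrivals are independent, and the mean number of pairs of the same colour, one at each terminal, is at most $q^{-1/3}$. But all cells of a connected component of $S_q$ transmit in the same colour. Hence the probability that two given terminals other than $v$ are connected in $S_q$ tends to 0. Note that this event depends only on the copies that contain them.

Along a subsequence, the finite-dimensional distributions of $S_q$ converge to those of a random set $S$, in the graph made of infinitely many copies of $\Gamma_{n+1}$ merged at $v$. The law of $S$ is invariant under permutations of the copies, and each cell belongs to $S$ with probability $\gamma$. The terminals other than $v$ are independent and, almost surely, no two of them are connected in $S$.

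The events that $v$ is connected to another terminal of copy $i$, for $i=1,2,\ldots$, are then almost surely disjoint. They have the same probability, which must be 0. Moreover, let $z$ be a subset of $\{1,\ldots,n\}$ and let $E_i$ be the event that, among the terminals $1,\ldots,n$ of copy $i$, exactly those of $z$ belong to $S$. By symmetry and the law of large numbers,
$$
\Prob(\{v\in S\}\cap E_1)=\lim_{m\to\infty}\E\Big[\ind\{v\in S\}\,\frac1m\sum_{i=1}^m\ind_{E_i}\Big]=\gamma\,\Prob(E_1).
$$
So $v$ is independent of the other terminals of the first copy. The restriction of $S$ to this copy therefore satisfies (i), (ii) and (iii). Thus $\gamma$ is admissible for $\Gamma_{n+1}$, which contradicts \eqref{eq:window}.
\ep

\end{document}
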